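# Entanglement and Bayesian Detection in Bounded Height Tree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the Bayesian error exponent of a tree network improves when its non-leaf nodes share quantum entanglement. The observations are conditionally i.i.d. with finite Kullback-Leibler divergences, and the leaves and all messages remain classical. We show that entanglement does not improve the exponent if every relay sends one bit, the height is bounded, and asymptotically all nodes are leaves. Under a standard regularity assumption, we deduce that the exponents found by Tay, Tsitsiklis, and Win for restricted strategies on symmetric and rapidly branching trees are optimal over all one-bit strategies, entangled or not. We also show that the exponent of these symmetric trees strictly worsens with every increase of the branching factor. Finally, we show that the restriction to one bit cannot be dropped. We construct trees of height three with a fixed number of relays, some of which send five bits, in which entanglement strictly, though very slightly, improves the exponent.

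**Index Terms:** Decentralized detection, entanglement, error exponent, tree network.

## I. INTRODUCTION

A tree of sensors is to decide between two hypotheses $H_0$ and $H_1$. The leaves make observations, each relay condenses what it receives into a short message, and the fusion center at the root announces the decision. We want to know whether the loss caused by the relays can be reduced by coordinating them in advance.

Without relays, the optimal error exponent is that of the parallel configuration [3]. Tay, Tsitsiklis, and Win showed that bounded height trees in which nearly all nodes are leaves match the parallel configuration under the Neyman-Pearson criterion [2], but in general not under the Bayesian one [1]. For one-bit messages, they computed the Bayesian exponents of symmetric and of rapidly branching trees, each within a restricted class of strategies. For the second family, the exponent is of order $2^{-h}$ at height $h$. Kanoria and Montanari [4] later proved a lower bound for all one-bit strategies on regular trees, with an unspecified constant in the exponent. Majority rules and larger alphabets on such trees are studied in [5].

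In all of this work, the messages entering a node are independent given the hypothesis. Shared randomness removes this independence but cannot lower the error probability. Shared entanglement can, as the following variant of the CHSH game [6] shows.

**Example 1 (Breaking a Tie).** The priors are equal, and five leaves each observe a bit that is wrong with probability $1/3$. Four report to a one-bit relay, and the fifth reports to the fusion center. Enumerating the fusion rules shows that the best classical error probability is $7/27\approx0.259$.

Now let the relay and the fusion center share a Bell pair, and let $X,Z$ be the Pauli observables. The relay measures $\pm Z$ according to the majority of its bits, or $X$ if they are tied, and sends the outcome. The fusion center measures $\cos\theta\,Z\pm\sin\theta\,X$ according to the fifth bit, and decides by the product of the two outcomes. The error probability is $1/2-(39\cos\theta+8\sin\theta)/162$, whose minimum is about $0.254$. □

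Causality alone does not prevent such gains from removing the entire loss.

**Example 2 (No-Signalling Relays).** Suppose that a device takes from each non-leaf node the messages of its own leaves, and returns one bit to that node. The bits are uniformly random, subject to their parity being the optimal decision based on all leaf messages. Every proper subset of the bits is uniform, so the device cannot be used to signal. Each node forwards the parity of its own bit and the bits received from relays. Every one-bit tree then performs as well as the parallel configuration. This is the mechanism of van Dam [7]. □

Our main result is that quantum mechanics allows nothing of this kind. With one-bit relays, entanglement reduces the error probability by at most one factor per non-leaf node, polynomial in the height and in the size of that node's subtree (Theorem 1). The exponent is therefore unchanged when the height is bounded and nearly all nodes are leaves.

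Combined with a classical converse, this shows that the two exponents of [1] cannot be improved by any one-bit strategy (Theorems 2 and 3). It was shown in [1, Lemma 3], for counting strategies, that a branching factor $r$ is better than its multiples. We show that $r$ is better than $r+1$, over all strategies (Proposition 1). For larger alphabets the main result is false, even with a fixed number of relays (Theorem 4).

Entanglement is known to help in multiparty communication [8], team decisions [9], zero-error coding [10], and private hypothesis testing [11]. The closest limitation that we know is due to Frenkel and Weiner [12]. They show that a single bit between two parties, assisted by a maximally entangled state, can be replaced by two classical bits. We need a comparison at the same alphabet size, for arbitrary multipartite states and over several hops. We are not aware of an earlier bound of this kind.

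Section II describes the model, and Section III proves the lower bound. Section IV applies it to the trees of [1]. Section V gives the construction for larger alphabets, and Section VI concludes.

## II. PROBLEM FORMULATION

Hypothesis $H_j$ has prior probability $\pi_j>0$ and probability measure $\mathbb P_j$. The network is a tree with $n$ nodes and height $h$, directed towards its root $f$. A node at distance $h-k$ from $f$ is at *level* $k$. Let $V$ be the set of non-leaf nodes, and let $N=|V|$. The nodes of $V$ other than $f$ are called *relays*. We write $U(v)$ for the set of relays that are immediate predecessors of $v$. The subtree rooted at $v$ has $n_v$ nodes and $l_v$ leaves.

Under $H_j$, the leaves make i.i.d. observations with law $\mathbb P_j^X$. Each leaf applies a quantizer of its own, from a given set $\Gamma$. For $v\in V$, let $Z_v$ consist of the messages that $v$ receives from leaves. Section III remains valid, with the same proofs, if $Z_v$ also includes an observation made by $v$.

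In a *classical strategy*, each $v\in V$ computes its message $Y_v$ from $Z_v$ and the vector $m$ of messages received from $U(v)$, possibly with private randomization. The message $Y_f$ is the decision.

In an *entangled strategy*, each $v\in V$ holds a separable Hilbert space $\mathcal H_v$. The nodes share a unit vector $\psi\in\mathcal H=\bigotimes_{v\in V}\mathcal H_v$, which does not depend on the hypothesis or the observations. Given $Z_v=z$ and $m$, node $v$ performs a measurement, described by positive operators $R_v(y|z,m)$ on $\mathcal H_v$ that sum over $y$ to $I$, and sends the outcome. Given $(z_v)$, the messages $(y_v)$ thus have probability
$$\Big\langle\psi,\ \bigotimes_{v\in V}R_v\big(y_v\,\big|\,z_v,(y_u)_{u\in U(v)}\big)\,\psi\Big\rangle .$$
Mixed states and shared randomness among these nodes are covered by purification.

Let $P_e^*$ and $P_e^Q$ be the infima of $\pi_0\mathbb P_0(Y_f=1)+\pi_1\mathbb P_1(Y_f=0)$ over classical and entangled strategies, respectively, with the same message alphabets. Clearly $P_e^Q\le P_e^*$. For a sequence of trees, define
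$$\mathcal E^*=\limsup_{n\to\infty}\frac1n\log P_e^*,\qquad \mathcal E^Q=\limsup_{n\to\infty}\frac1n\log P_e^Q .$$

**Assumption 1.** *The laws $\mathbb P_0^X$ and $\mathbb P_1^X$ satisfy $\bar D=\max\{D(\mathbb P_0^X\|\mathbb P_1^X),D(\mathbb P_1^X\|\mathbb P_0^X)\}<\infty$.*

Let $\mathbb P_j^\gamma$ be the law of an observation quantized by $\gamma\in\Gamma$. For $\lambda\in[0,1]$, let
$$C_\gamma(\lambda)=-\log\mathbb E_0\Big[\Big(\frac{d\mathbb P_1^\gamma}{d\mathbb P_0^\gamma}\Big)^{\lambda}\Big],\qquad C(\lambda)=\sup_{\gamma\in\Gamma}C_\gamma(\lambda).$$
The next assumption is needed only in Section IV. Both assumptions are also made in [1].

**Assumption 2.** *The function $C$ is not identically zero, and there is a finite $\bar b$ such that $-C_\gamma''\le\bar b$ on $(0,1)$ for all $\gamma\in\Gamma$.*

Under Assumption 2, $C(\lambda)+\bar b\lambda^2/2$ is a supremum of convex functions, hence convex. Also $0\le C(\lambda)\le\bar b\lambda(1-\lambda)/2$. It follows that $C$ is continuous on $[0,1]$.

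## III. A LOWER BOUND FOR ONE-BIT RELAYS

**Theorem 1.** *Suppose that Assumption 1 holds and that every relay sends one bit. Let $L_v=\lceil3\bar Dn_v\rceil+1$. Then, for every tree and all priors,*
$$P_e^Q\ \ge\ P_e^*\prod_{v\in V}\big(8(L_v+h)\big)^{-8}.\tag{1}$$

**Corollary 1.** *Under the same conditions, $\mathcal E^Q=\mathcal E^*$ for every sequence of trees with bounded height and $N/n\to0$. The same is true for arbitrary heights if $N=o(n/\log n)$.*

*Proof:* We have $\sum_{v\in V}n_v\le hn$. By (1) and the concavity of the logarithm,
$$0\le\log P_e^*-\log P_e^Q\le8N\log\big(8(3\bar Dhn/N+h+2)\big),$$
which is $o(n)$ in both cases. ■

### A. The Induction Hypothesis

Fix an entangled strategy, and regard all operators as acting on $\mathcal H$. Let $Q_{v,j}$ be the law of $Z_v$ under $H_j$. Define recursively
$$M_{v,j}(y)=\sum_m\int R_v(y|z,m)\prod_{u\in U(v)}M_{u,j}(m_u)\ Q_{v,j}(dz).\tag{2}$$
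These operators are positive, and $M_{v,j}(0)+M_{v,j}(1)=I$. By conditional independence, $M_{v,j}(y)$ is the average under $H_j$ of a measurement operator that depends on the observations in the subtree of $v$, but not on $j$. Moreover, $\mathbb P_j(Y_v=y)=\langle\psi,M_{v,j}(y)\psi\rangle$.

Each classical strategy on the subtree of $v$ gives a pair $(p_0,p_1)$ of laws for $Y_v$. Let $\mathcal C_v$ be the closed convex hull of these pairs, and let
$$e_v(s,t)=\min_{(p_0,p_1)\in\mathcal C_v}\{s\,p_0(1)+t\,p_1(0)\},\qquad s,t\ge0 .$$
The set $\mathcal C_v$ is invariant under exchanging the two messages, and $e_f(\pi_0,\pi_1)=P_e^*$.

Any test based on the observations in the subtree of $v$ has Type I and II error probabilities $\alpha,\beta$ satisfying
$$2^{L_v}\alpha+\beta\ge\tfrac12,\qquad \alpha+2^{L_v}\beta\ge\tfrac12 .\tag{3}$$
Indeed, if $\beta\le1/2$, data processing gives $n_v\bar D\ge\frac12\log(1/\alpha)-\log2$, so that $\alpha\ge2^{-L_v-1}$. The second inequality is symmetric.

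Conditioning on messages sent elsewhere can leave a subtree in different states under the two hypotheses. For this reason, our induction involves two vectors. We say that $v$ *has property $(K,q)$* if
$$e_v(s,t)\,|\langle\phi,\chi\rangle|^q\le K\Big(s\langle\phi,M_{v,0}(y)\phi\rangle+t\langle\chi,M_{v,1}(1-y)\chi\rangle\Big)\tag{4}$$
for all unit vectors $\phi,\chi\in\mathcal H$, all $s,t\ge0$, and $y=0,1$.

**Lemma 1.** *Let $\mu_0,\mu_1$ be probability measures for a variable $x$, and let $0\le R_x\le I$. Let $\Pi,\Sigma$ be orthogonal projections that commute with every $R_x$. For unit vectors $\phi,\chi$ and $s,t\ge0$,*
$$|\langle\phi,\Pi\Sigma\chi\rangle|^2\int\min\{s\,d\mu_0,t\,d\mu_1\}\le2\|\Pi\Sigma\|^2\Big(s\!\int\!\langle\phi,\Pi R_x\phi\rangle d\mu_0+t\!\int\!\langle\chi,\Sigma(I-R_x)\chi\rangle d\mu_1\Big).$$

*Proof:* For each $x$,
$$\langle\phi,\Pi\Sigma\chi\rangle=\langle R_x\Pi\phi,\Pi\Sigma\chi\rangle+\langle\phi,\Pi\Sigma\,(I-R_x)\Sigma\chi\rangle .$$
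Since $R_x^2\le R_x$ and $(I-R_x)^2\le I-R_x$, we obtain
$$|\langle\phi,\Pi\Sigma\chi\rangle|^2\le2\|\Pi\Sigma\|^2\big(\langle\phi,\Pi R_x\phi\rangle+\langle\chi,\Sigma(I-R_x)\chi\rangle\big).$$
Now integrate with respect to $\min\{s\,d\mu_0,t\,d\mu_1\}$. ■

### B. Decomposing a One-Bit Message

The next lemma is the step that depends on the messages being binary. Because $M_{u,j}(0)$ and $M_{u,j}(1)$ sum to $I$, they have the same spectral projections. We expand the identity in products of a spectral projection for $H_0$ and one for $H_1$. Each product behaves like a classical message, up to a power of its norm. Pairing two spectral decompositions is also the idea behind the Nussbaum-Szkoła bound for quantum states [13].

**Lemma 2.** *Suppose that a relay $u$ has property $(K,q)$, with $K\ge1$ and $q\ge2$. Let $\epsilon=1/(2h)$. There is a countable family $(\Pi_c,\Sigma_c)$ of pairs of spectral projections of $M_{u,0}(1)$ and $M_{u,1}(1)$, respectively, such that, with $\nu_c=\|\Pi_c\Sigma_c\|$:*

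*(i) $\sum_c\Pi_c\Sigma_c=I$ and $\sum_c\nu_c^\epsilon\le S_u:=25(L_u+h)^2$;*

*(ii) for each $c$, there is some $(p_0,p_1)\in\mathcal C_u$ with*
$$\nu_c^q\,p_0(y)\,\Pi_c\le8K\,M_{u,0}(y),\qquad \nu_c^q\,p_1(y)\,\Sigma_c\le8K\,M_{u,1}(y),\qquad y=0,1 .$$

*Proof:* We drop the subscript $u$. Note that $\nu_c$ is the supremum of $|\langle\phi,\chi\rangle|$ over unit vectors in the ranges of $\Pi_c$ and $\Sigma_c$. Part (ii) is trivial if $\nu_c=0$.

Let $\Pi^1$ and $\Sigma^1$ be the spectral projections of $M_0(1)$ and $M_1(1)$ for the interval $(1/2,1]$. Let $\Pi^0=I-\Pi^1$ and $\Sigma^0=I-\Sigma^1$. Then
$$\Pi^y\le2M_0(y),\qquad\Sigma^y\le2M_1(y).\tag{5}$$
We put the two pairs $(\Pi^y,\Sigma^y)$ in the family. By (5), they satisfy (ii) with the strategy that always sends $y$. It remains to expand $\Pi^0\Sigma^1$. The product $\Pi^1\Sigma^0$ is expanded in the same way, with the messages exchanged.

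For $k\ge1$, let
$$\Pi_{\ge k}=\Pi^0\,\mathbf 1\{M_0(1)\le2^{-k}\},\qquad\Sigma_{\ge k}=\Sigma^1\,\mathbf 1\{M_1(0)\le2^{-k}\},$$
and let $\Pi_k=\Pi_{\ge k}-\Pi_{\ge k+1}$ and $\Sigma_k=\Sigma_{\ge k}-\Sigma_{\ge k+1}$. Then $\Pi_{\ge1}=\Pi^0$, $\Sigma_{\ge1}=\Sigma^1$, and
$$2^{-k}\Pi_k\le2M_0(1),\qquad2^{-k}\Sigma_k\le2M_1(0).\tag{6}$$
For each $i\ge1$, we put the following $2L+1$ pairs in the family:

- the pairs $(\Pi_k,\Sigma_{k'})$ with $\min\{k,k'\}=i$ and $|k-k'|<L$;
- the pairs $(\Pi_{\ge i+L},\Sigma_i)$ and $(\Pi_i,\Sigma_{\ge i+L})$.

Their products sum to $\Pi_{\ge i}\Sigma_{\ge i}-\Pi_{\ge i+1}\Sigma_{\ge i+1}$.

To prove (i), apply Lemma 1 with both projections equal to $I$, with $(s,t)=(2^L,1)$, and with $x$ consisting of all observations in the subtree of $u$. By (3),
$$|\langle\phi,\chi\rangle|^2\le4\big(2^L\langle\phi,M_0(1)\phi\rangle+\langle\chi,M_1(0)\chi\rangle\big).$$
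Hence $\|\Pi_{\ge i}\Sigma_{\ge i}\|^2\le2^{L+3-i}$, and the same bound holds for $\nu_c^2$ for each pair with index $i$. The series therefore converges absolutely and telescopes to $\Pi^0\Sigma^1$. Counting all pairs,
$$\sum_c\nu_c^\epsilon\le2+2(2L+1)\sum_{i\ge1}\min\{1,2^{(L+3-i)\epsilon/2}\}\le2+2(2L+1)(L+3+6h)\le25(L+h)^2 .$$

To prove (ii), first consider $(\Pi_k,\Sigma_{k'})$. By (4),
$$\nu_c^q\,e(s,t)\le K(s2^{-k}+t2^{-k'})\quad\text{for all }s,t\ge0 .$$
Since $\mathcal C$ is compact and convex, the separating hyperplane theorem gives some $(p_0,p_1)\in\mathcal C$ with $\nu_c^qp_0(1)\le K2^{-k}$ and $\nu_c^qp_1(0)\le K2^{-k'}$. Two of the four required inequalities now follow from (6), and the other two from (5).

Next consider $(\Pi_{\ge i+L},\Sigma_i)$. By (3), $e(2^L,1)\ge1/2$, so (4) gives $\nu_c^q\le4K2^{-i}$. By (5) and (6), the strategy that always sends 0 satisfies (ii). For $(\Pi_i,\Sigma_{\ge i+L})$, we use $e(1,2^L)\ge1/2$ and the strategy that always sends 1. ■

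### C. Proof of Theorem 1

Let $q_k=2(1-\epsilon)^{-k}$, so that $2\le q_k\le4$ for $0\le k\le h$. We show by induction that every non-leaf node $v$ at level $k$ has property $(K_v,q_k)$, where
$$K_v=2\prod_{u\in U(v)}8K_uS_u^4 .$$
The argument includes the base case $U(v)=\emptyset$, in which all products are empty.

Fix $\phi,\chi,s,t,y$, and let $\mathcal A$ denote the expression in parentheses in (4). Let $q=q_{k-1}$, and apply Lemma 2 to each $u\in U(v)$. Choose one pair from each of the resulting families. Let $\Pi$, $\Sigma$, and $\nu$ be the products over $u$ of the chosen $\Pi_c$, $\Sigma_c$, and $\nu_c$. Distinct subtrees act on distinct tensor factors, so
$$\tau:=|\langle\phi,\Pi\Sigma\chi\rangle|\le\|\Pi\Sigma\|\le\nu .$$

Let $(p_{u,0},p_{u,1})$ be given by Lemma 2(ii), and let $\mu_j=Q_{v,j}\times\prod_up_{u,j}$, a law for $x=(z,m)$. We claim that
$$\int\min\{s\,d\mu_0,t\,d\mu_1\}\ge e_v(s,t).\tag{7}$$
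The left side is the least weighted error of a test between $\mu_0$ and $\mu_1$. For a fixed test, that error is continuous and affine in each pair $(p_{u,0},p_{u,1})$ separately. It is at least $e_v(s,t)$ when all pairs come from classical strategies, and hence also on $\prod_u\mathcal C_u$. This proves (7).

Apply Lemma 1 with $R_x=R_v(y|z,m)$, and multiply both sides by $\nu^q$. Inequalities between positive operators are preserved under tensor products. Therefore Lemma 2(ii), (2), and (7) give
$$e_v(s,t)\,\tau^2\nu^q\le2\nu^2\mathcal A\prod_u8K_u .$$
Since $\tau\le\nu$ and $q\ge2$, it follows that
$$e_v(s,t)\,\tau^q\le2\mathcal A\prod_u8K_u .\tag{8}$$

We now sum over all choices of pairs. By Lemma 2(i),
$$|\langle\phi,\chi\rangle|\le\sum\tau\le(\sup\tau)^{1-\epsilon}\sum\nu^\epsilon\le(\sup\tau)^{1-\epsilon}\prod_uS_u .$$
Raising this to the power $q_k=q/(1-\epsilon)\le4$ and using (8), we obtain property $(K_v,q_k)$.

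At the root, take $\phi=\chi=\psi$, $(s,t)=(\pi_0,\pi_1)$, and $y=1$. Then (4) says that the strategy has error probability at least $P_e^*/K_f$. Finally,
$$K_f\le\prod_{v\in V}16\cdot25^4(L_v+h)^8\le\prod_{v\in V}\big(8(L_v+h)\big)^8 .\qquad■$$

## IV. SYMMETRIC AND RAPIDLY BRANCHING TREE SEQUENCES

Throughout this section, Assumptions 1 and 2 hold, every relay sends one bit, and all leaves are at a fixed distance $h\ge2$ from $f$. Both families considered have $N/n\to0$. By Corollary 1, a converse is then needed only for classical strategies, which we may take to be deterministic. We combine the usual change of measure [14] with the chain argument of [4].

Let $\Delta_v$ be the sum of $\log4+2\sqrt{\bar b\,l_u}$ over the level 1 nodes $u$ in the subtree of $v$. Then $\Delta_f\le N\log4+2\sqrt{\bar bNn}=o(n)$. For $a,b\ge0$, we say that $v$ *has profile $(a,b)$* if there are messages $y_0,y_1$, possibly equal, such that
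$$\mathbb P_j(Y_v=y_j)\ge e^{-\Delta_v}\ \ (j=0,1),\qquad\mathbb P_0(Y_v=y_1)\ge e^{-a-\Delta_v},\qquad\mathbb P_1(Y_v=y_0)\ge e^{-b-\Delta_v}.$$
A profile remains valid if $a$ or $b$ is increased. If $f$ has profile $(a,b)$, the error probability is at least $\min\{\pi_0,\pi_1\}\,e^{-\min\{a,b\}-\Delta_f}$.

**Lemma 3.** *(i) A level 1 node with $l$ leaves has a profile $(a,b)$ with $(1-\lambda)a+\lambda b\le lC(\lambda)$ for some $\lambda\in(0,1)$.*

*(ii) Suppose that the predecessors of $v$, listed in any order, have profiles $(a_i,b_i)$, $i=1,\dots,r$. Then $v$ has profile $(\sum_{i\le p}a_i,\sum_{i\ge p}b_i)$ for some $p\in\{1,\dots,r\}$.*

*Proof:* (i) If some message has probability at least $1/2$ under both hypotheses, use the profile $(0,0)$. Otherwise, let $S$ be the log-likelihood ratio of the leaf messages, and let $G$ be the sum of $C_\gamma$ over the $l$ leaf quantizers. Define $d\mathbb P_\lambda=e^{\lambda S+G(\lambda)}d\mathbb P_0$. By continuity, there is a $\lambda\in(0,1)$ for which both messages have $\mathbb P_\lambda$-probability $1/2$.

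By Chebyshev's inequality, $|S+G'(\lambda)|\le2\sqrt{\bar b\,l}$ with $\mathbb P_\lambda$-probability at least $3/4$. Changing measure on this event gives the profile
$$a=G(\lambda)-\lambda G'(\lambda),\qquad b=G(\lambda)+(1-\lambda)G'(\lambda),$$
with $y_j$ the likelier message under $H_j$. Both numbers are nonnegative because $G$ is concave, and $(1-\lambda)a+\lambda b=G(\lambda)\le lC(\lambda)$.

(ii) Let $o_i$ be the message of $v$ when its first $i$ predecessors send their $y_1$ and the others send their $y_0$. For $v$, take $y_0=o_0$ and $y_1=o_r$. If these are equal, $v$ has profile $(0,0)$. Otherwise, there is a $p$ with $o_{p-1}=o_0$ and $o_p=o_r$, and the claim follows from independence. ■

Both families use the same test at level 1. Given $\gamma\in\Gamma$, $\lambda\in(0,1)$, and $w=(w_0,w_1)$ with positive entries, let
$$\ell_w(\lambda)=(1-\lambda)w_0+\lambda w_1,\qquad E=C_\gamma(\lambda)/\ell_w(\lambda).$$
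Let all $l$ leaves use $\gamma$, and let the node send 1 iff $S>lE(w_0-w_1)$. By the Chernoff bound, its error probabilities satisfy
$$\alpha\le e^{-lEw_0},\qquad\beta\le e^{-lEw_1}.\tag{9}$$

### A. Symmetric Trees

In an $r$-symmetric sequence [1], every node above level 1 has $r$ predecessors, and the $r^{h-1}$ level 1 nodes have asymptotically equal shares of the leaves. Let $w(r,p)=(r/p,\ r/(r+1-p))$. Let $A_r$ be the set of coordinatewise products $\prod_{k=2}^hw(r,p_k)$, with $p_k\in\{1,\dots,r\}$. Define
$$E_r=\max_{w\in A_r}\ \max_{\lambda\in[0,1]}\frac{C(\lambda)}{\ell_w(\lambda)} .$$

**Theorem 2.** *For an $r$-symmetric sequence with one-bit relays, under Assumptions 1 and 2, we have $\mathcal E^Q=\mathcal E^*=-E_r$.*

*Proof:* In Lemma 3(ii), list the predecessors by increasing $a_i$, and let $u$ maximize $b_i$ over $i\ge p$. Then $v$ has profile $(p\,a_u,(r+1-p)b_u)$. By iteration, $f$ has profile $r^{h-1}(a/w_0,b/w_1)$, where $w\in A_r$ and $(a,b)$ is the profile of some level 1 node. That node has $l=n/r^{h-1}+o(n)$ leaves, and
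$$\min\{a/w_0,b/w_1\}\le\frac{(1-\lambda)a+\lambda b}{\ell_w(\lambda)}\le lE_r .$$
Hence $\mathcal E^*\ge-E_r$.

Conversely, use (9) with $w\in A_r$, and let a level $k$ node send 1 iff it receives at least $p_k$ ones. By the union bound, both error probabilities at $f$ are at most $e^{-nE+o(n)}$. It remains to optimize over $\gamma$, $\lambda$, and $w$. ■

When the leaves send bits, the strategy just described is a counting strategy. Thus $-E_r$ is the exponent $\mathcal E_S^*(r)$ of [1, Theorem 2], and the restriction to counting strategies made there costs nothing.

**Proposition 1.** *Under Assumptions 1 and 2, for every $h\ge2$ and $r\ge1$, we have $E_{r+1}<E_r$.*

*Proof:* For $2\le p\le r$, direct calculation gives
$$w(r+1,p)=\frac{r+1-p}{r}\,w(r,p)+\frac{p-1}{r}\,w(r,p-1).$$
Also, $w(r+1,1)$ and $w(r+1,r+1)$ dominate $w(r,1)$ and $w(r,r)$, respectively, strictly in one coordinate. Multiplying over the levels, we see that each $w\in A_{r+1}$ dominates a convex combination, with positive weights, of points $w^i\in A_r$. Either the domination is strict in some coordinate, or the $w^i$ are not all equal.

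Since $C\le E_r\ell_{w^i}$ for every $i$, we have $C\le E_r\ell_w$. Suppose that equality holds at some $\lambda$, necessarily in $(0,1)$. Then the domination is not strict, and $C$ touches two distinct lines $E_r\ell_{w^i}$ from below at $\lambda$. The right derivative of $C$ at $\lambda$ is then smaller than its left derivative, contradicting the convexity of $C(\lambda)+\bar b\lambda^2/2$. So $C<E_r\ell_w$ on $[0,1]$, and the result follows by continuity. ■

### B. Rapidly Branching Trees

We use only two properties of the rapidly branching sequences of [1, Definition 2]:
$$N/n\to0,\qquad\kappa_n:=\max_{v\in V,\ u\in U(v)}l_u/l_v\to0 .\tag{10}$$

**Theorem 3.** *For a sequence with one-bit relays that satisfies (10), under Assumptions 1 and 2, we have $\mathcal E^Q=\mathcal E^*=-E_\infty$, where*
$$E_\infty=\max_{\lambda\in[0,1]}\frac{C(\lambda)}{\big(\lambda^{1/h}+(1-\lambda)^{1/h}\big)^h}.$$

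*Proof:* For $\lambda\in(0,1)$, the denominator is the minimum over $\delta\in(0,1)$ of $\ell_w(\lambda)$, with $w=(\delta^{1-h},(1-\delta)^{1-h})$. Use (9) with the minimizing $w$. Let each higher node send 1 iff the predecessors that sent 1 account for at least a fraction $\delta$ of its leaves. By the union bound, both error probabilities at $f$ are at most $2^Ne^{-l_fE}$. Hence $\mathcal E^*\le-E_\infty$.

For the converse, let $\Phi_k(a,b)=\sup_{0<\delta<1}\min\{\delta^ka,(1-\delta)^kb\}$. This function is continuous, nondecreasing, and homogeneous of degree one. For $k\ge1$ and $x,x'>0$,
$$\Phi_{k-1}(xa,x'b)\le(x+x')\,\Phi_k(a,b).\tag{11}$$
To see this, assume $x+x'=1$ and let $\bar\delta=((k-1)\delta+x)/k$. The arithmetic-geometric mean inequality gives $\delta^{k-1}x\le\bar\delta^k$ and $(1-\delta)^{k-1}x'\le(1-\bar\delta)^k$.

By Lemma 3(i), each level 1 node $u$ has a profile with $\Phi_{h-1}\le l_uE_\infty$. We may take its entries to be positive, since $\Phi_{h-1}$ vanishes when an entry is zero.

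Consider a node $v$ at distance $k-1$ from $f$. List its predecessors by increasing $a_i/b_i$, and let $F_i=\Phi_k(a_i,b_i)$. By monotonicity and homogeneity, $a_i\le a_pF_i/F_p$ for $i\le p$, and $b_i\le b_pF_i/F_p$ for $i\ge p$. By Lemma 3(ii) and (11), $v$ has a profile with $\Phi_{k-1}\le\sum_iF_i+F_p$. By induction, $f$ has a profile with
$$\min\{a,b\}=\Phi_0(a,b)\le(1+\kappa_n)^{h-1}l_fE_\infty ,$$
and so $\mathcal E^*\ge-E_\infty$. ■

The exponent $\mathcal E_{RB}^*$ in [1, eq. (24)] is minus the supremum of $\Phi_{h-1}$ over the pairs of exponents of level 1 likelihood ratio tests. It is achievable, and by (9) it is at most $-E_\infty$. It therefore equals $-E_\infty$, and the assumption in [1] of a common threshold at each level also costs nothing.

## V. LARGER ALPHABETS

We now show that Corollary 1 fails for larger alphabets. We have not optimized the constants, and the gain is of no practical size.

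Let $r=10^{16}$, and let $l$ run through the odd integers. The fusion center has $r$ level 2 relays as predecessors, together with $51rl$ leaves of its own. Each level 2 relay has 51 level 1 relays as predecessors, and each of these has $l$ leaves. There are thus $102rl$ leaves and a fixed number of relays. Under $H_j$, each leaf observes a bit that equals $j$ with probability $1-\eta$, and may forward it. Level 1 relays send one bit, and level 2 relays send five bits.

**Theorem 4.** *For this sequence of trees, if $0<\eta<2^{-816r}$, then $\mathcal E^Q<\mathcal E^*$.*

Each level 2 relay has 52 possible counts and only 32 messages. We arrange that only neighboring counts are confused, and that each such confusion carries a phase. The phases can then be made to cancel when nearly all relays are confused in the same direction. Cancellation of accumulated phases is familiar from [8], [15]. The difficulty is to obtain it without enlarging the alphabet, which is done by the following lemma, proved in the Appendix.

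**Lemma 4.** *On some separable Hilbert space, there are a self-adjoint operator $J$ with $\|J\|<10^{15}$, an injective positive trace class operator $\sigma$, and positive operators $\omega_x^m$, for $x\in\{0,\dots,51\}$ and $m\in\{1,\dots,32\}$, such that:*

*(i) $\sum_m\omega_x^m=\sigma$ for every $x$;*

*(ii) $\omega_x^m\omega_{x'}^m=\omega_x^mJ\omega_{x'}^m=0$ whenever $|x-x'|\ge2$;*

*(iii) $\omega_x^mJ\omega_{x+1}^m=\mathrm i\,\omega_x^m\omega_{x+1}^m$, where $\mathrm i=\sqrt{-1}$.*

**Lemma 5.** *Let $r$ senders hold inputs $x_1,\dots,x_r\in\{0,\dots,51\}$, and let a receiver hold a real number $s$. There is an entangled strategy in which each sender transmits five bits, and the receiver outputs 0 with certainty if $\sum_ix_i\le s$, and 1 with certainty if $\sum_ix_i\ge s+r-1$.*

*Proof:* Let $\xi=\pm\frac{\pi}{2r}\pm\frac{\pi}{2(r-2)}$, with independent uniform signs. Then
$$\mathbb E\,e^{\mathrm ir\xi}=\mathbb E\,e^{\mathrm i(r-2)\xi}=0 .\tag{12}$$
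Let $A_\xi=\cos\xi\,I+\sin\xi\,J$. By the choice of $r$, we have $A_\xi\ge I/2$. Hence $W=\mathbb E[A_\xi^{\otimes r}]$ is positive and invertible.

We use the steering construction of [16]. Let $\Psi=\sum_ke_k\otimes\sigma^{1/2}e_k$, for an orthonormal basis $(e_k)$. By Lemma 4(i), we can write $\omega_x^m=\sigma^{1/2}R_x^m\sigma^{1/2}$, with $R_x^m\ge0$ and $\sum_mR_x^m=I$. If the transposes of the $R_x^m$ are measured on the first half of $\Psi$, outcome $m$ leaves the second half in the unnormalized state $\omega_x^m$.

The shared state is $(I\otimes W^{1/2})\Psi^{\otimes r}$, normalized. Each sender holds one first half, and the receiver holds all second halves. Sender $i$ makes the measurement for $x_i$ and sends the outcome $m_i$. The receiver is left with a multiple of
$$W^{1/2}\,\Omega_x^m\,W^{1/2},\qquad\text{where }\ \Omega_x^m=\bigotimes_i\omega_{x_i}^{m_i}.$$

Suppose that $\sum_i(x_i'-x_i)\ge r-1$. We claim that
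$$\Omega_x^mW\Omega_{x'}^m=\mathbb E\bigotimes_i\omega_{x_i}^{m_i}A_\xi\,\omega_{x_i'}^{m_i}=0 .$$
If some $|x_i'-x_i|\ge2$, this follows from Lemma 4(ii). Otherwise, $x_i'=x_i+1$ for at least $r-1$ indices. By Lemma 4(iii), each of these $r-1$ factors is $e^{\mathrm i\xi}$ times a fixed operator. The remaining factor is a combination of $e^{\mathrm i\xi}$ and $e^{-\mathrm i\xi}$ with fixed operator coefficients. The claim now follows from (12).

Thus, for each $m$, the receiver's states for inputs with $\sum_ix_i\le s$ are orthogonal to its states for inputs with $\sum_ix_i\ge s+r-1$. It measures the projection onto the closed span of the ranges of the former. ■

*Proof of Theorem 4:* We call an assignment of bits to a set of leaves a *pattern*, and its number of ones its *weight*.

We first give an entangled strategy. Each level 1 relay sends the majority of its bits, and the $i$th level 2 relay counts the number $x_i$ of ones that it receives. Let $X=\sum_ix_i$, and let $k$ be the weight of the fusion center's own leaves. The total weight lies between $k+Xl/2$ and $k+Xl/2+51rl/2$.

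Let $B=38rl+l/4$, and apply Lemma 5 with $s$ defined by $k+sl/2=B$. If the decision is 1, then $X>s$, so more than $B$ leaves observed a one. If the decision is 0, then $X<s+r-1$, so the number of zeros exceeds
$$102rl-B-(r-1)l/2-51rl/2=B .$$
An error therefore requires more than $B$ wrong observations, and
$$P_e^Q\le2^{102rl}\,\eta^{38rl+l/4}.\tag{13}$$

Now consider a deterministic classical strategy. We claim that below each level 2 relay there are two patterns that produce the same message and whose weights differ by at least $26l-51$.

For a level 1 relay, let $y_0$ and $y_1$ be the messages produced by the all-zero and all-one patterns. By changing one bit at a time, we find a $t$ such that $y_0$ is produced by a pattern of weight at least $t-1$, and $y_1$ by a pattern of weight at most $t$. List the 51 predecessors of the level 2 relay by increasing $t$, and write the average of these values as $\bar t=l(1/2+\delta)$.

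For $0\le j\le51$, let $o_j$ be the message of the level 2 relay when its first $j$ predecessors send their $y_1$ and the others send their $y_0$. Then $o_j$ is produced by a pattern of weight at most $j\bar t$, and also by one of weight at least $jl+(51-j)\bar t-51$. If $o_j=o_{j'}$ with $j\le j'$, we obtain a weight difference of at least
$$l\Big[\frac{51+j'-j}{2}+(51-j-j')\delta\Big]-51 .$$
The bracket can always be made at least 26:

- If $|\delta|\ge1/102$, take $j=j'=0$ or $j=j'=51$, according to the sign of $\delta$.
- If $|\delta|<1/102$ and $o_j=o_{j'}$ for some $j'\ge j+2$, take that pair.
- Otherwise, the 52 messages $o_j$ contain at least $52-32=20$ disjoint pairs of equal neighbors. At most 13 of these have $j+j'<51$, and at most 13 have $j+j'>51$. Some pair therefore has $(51-j-j')\delta\ge0$.

This proves the claim. Combining the $r$ subtrees, we obtain patterns of weights $A$ and $A'\ge A+r(26l-51)$ that send the same messages to $f$. Complete both with one pattern of weight $51rl-\lceil(A+A')/2\rceil$ on the leaves of $f$. The first completed pattern has at most $38rl+26r$ ones, and the second has at most $38rl+26r$ zeros. They lead to the same decision, so
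$$P_e^*\ge\min\{\pi_0,\pi_1\}\,2^{-102rl}\,\eta^{38rl+26r}.\tag{14}$$
Since $n/(102rl)\to1$, (13) and (14) give
$$\mathcal E^*-\mathcal E^Q\ge\frac{\log(1/\eta)}{408r}-\log4>0 .\qquad■$$

## VI. CONCLUSION

For one-bit trees of bounded height in which nearly all nodes are leaves, entanglement among the non-leaf nodes leaves the Bayesian error exponent unchanged, although general no-signalling correlations would restore the parallel exponent. In particular, the exponents computed in [1] for simple strategies are the best that such networks can achieve. With larger alphabets, entanglement can strictly improve the exponent.

We have not determined the smallest alphabet size for which an improvement is possible. It lies between 3 and 32. Our construction uses infinite-dimensional systems and gives a very small gain, and we do not know whether either feature is necessary. It is also open whether the polynomial factors in (1) can be replaced by constants.

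## APPENDIX: PROOF OF LEMMA 4

The construction passes a small remainder from each finite-dimensional block to larger blocks of smaller total weight. This use of self-similarity is in the spirit of entanglement embezzlement [17].

*The space.* Choose $d_0,\dots,d_{51}\in\mathbb R^{52}$ with $\|d_x\|^2=51$ and $\langle d_x,d_{x'}\rangle=-1$ for $x\ne x'$. These are the vertices of a regular simplex. Let $\varepsilon=1/(4\cdot52^4)$.

The Hilbert space is an orthogonal direct sum of blocks, generated as follows. The first block is $\mathbb C$, and has type A. A block of type A has two children, of types B$_0$ and B$_1$. A block of type B$_0$ or B$_1$ has one child, of type A. Each child of a block $\mathcal V$ is a copy of $\mathcal V\otimes\mathbb C^{52}$.

If $\mathcal V$ has type A, let $t_{\mathcal V}=\varepsilon$, and let $\mathcal V^x$ be its child of type B$_{x\bmod2}$. Otherwise, let $t_{\mathcal V}=1$, and let $\mathcal V^x$ be its only child.

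The operator $J$ vanishes on blocks of type A. On each pair of siblings, of types B$_0$ and B$_1$, it acts by
$$J(u\oplus u')=\varepsilon^{-2}(-\mathrm iu'\oplus\mathrm iu).$$
It is self-adjoint, and $\|J\|=16\cdot52^8<10^{15}$.

*The operator $\sigma$.* Let $\sigma=\bigoplus_{\mathcal V}\sigma_{\mathcal V}$, where $\sigma_{\mathbb C}=1$ and $\sigma_{\mathcal W}=52\,t_{\mathcal V}\,\sigma_{\mathcal V}\otimes I$ for each child $\mathcal W$ of $\mathcal V$. Over two generations, the total trace is multiplied by $2\varepsilon\cdot52^4=1/2$. Hence $\sigma$ has finite trace, and it is clearly injective.

*The decomposition.* Fix $x$, and define operators $\rho_{\mathcal V}$ recursively. Let $\rho_{\mathbb C}=1$. For a child $\mathcal W$ of $\mathcal V$, let
$$\rho_{\mathcal W}=\sigma_{\mathcal W}-t_{\mathcal V}\,\rho_{\mathcal V}\otimes d_xd_x^*\quad\text{if }\mathcal W=\mathcal V^x,$$
and let $\rho_{\mathcal W}=\sigma_{\mathcal W}$ otherwise. Since $d_xd_x^*\le52I$, induction gives $0\le\rho_{\mathcal V}\le\sigma_{\mathcal V}$.

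For real $\theta$, define $T_\theta:\mathcal V\to\mathcal V\oplus\mathcal V^x$ by $T_\theta v=v\oplus\theta(v\otimes d_x)$. With $t=t_{\mathcal V}$, the off-diagonal terms cancel in
$$\frac1{1+t}\,T_t\rho_{\mathcal V}T_t^*+\frac t{1+t}\,T_{-1}\rho_{\mathcal V}T_{-1}^*=\rho_{\mathcal V}\oplus\big(t\,\rho_{\mathcal V}\otimes d_xd_x^*\big).\tag{15}$$
By the definition of $\rho$, the right sides sum over all blocks to $\sigma$. We label the two terms on the left as follows.

| Type of $\mathcal V$ | First term | Second term |
|---|---|---|
| A | $\lfloor x/2\rfloor$ | (A, $x\bmod2$) |
| B$_j$ | (B$_j$, 1) | (B$_j$, 2) |

There are $26+2+4=32$ labels. Let $\omega_x^m$ be the sum of all terms with label $m$. Then (i) holds.

*Orthogonality.* Consider two terms with the same label, for inputs $x\ne x'$, and let $T$ and $T'$ be their maps in (15).

Suppose first that the label is one of the six that name a type. The ranges of $T$ and $T'$ then lie in blocks of types A and B$_j$, for a single $j$. Since $J$ maps these blocks into blocks of type B$_{1-j}$, we have $T^*JT'=0$. If the two terms come from different blocks, their ranges are orthogonal. If they come from the same block, they use the same child and the same $\theta=\pm1$, so
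$$T^*T'=(1+\langle d_x,d_{x'}\rangle)I=0 .$$

Suppose next that the label is $\lfloor x/2\rfloor=\lfloor x'/2\rfloor$. We may assume that $x$ is even and $x'=x+1$. A block of type A, together with its two children, spans a subspace invariant under $J$, and these subspaces are mutually orthogonal. Hence $T^*T'=T^*JT'=0$ for terms from different blocks. For terms from the same block, $T$ uses the child of type B$_0$ and $T'$ uses the child of type B$_1$. Therefore
$$T^*T'=I,\qquad T^*JT'=\varepsilon^2\cdot(-\mathrm i\varepsilon^{-2})\,\langle d_x,d_{x'}\rangle\,I=\mathrm iI .$$

In all cases, $T^*T'=T^*JT'=0$ if $|x-x'|\ge2$, and $T^*JT'=\mathrm i\,T^*T'$ if $x'=x+1$. Summing over pairs of terms gives (ii) and (iii). ■
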